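# Policy Tree Search With Recoverable Mistakes: A Sharp Threshold for Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Levin and Luby tree search are exponential in the solution length $d$ as soon as the policy has a constant log-loss per step. We determine when this can be avoided in deterministic environments whose mistakes can be repaired. We assume that along every loop-free path, up to an additive constant, a Markovian policy loses at most $\ell$ bits per state on the optimal action, and a mistake costs at most $c$ extra steps on average. Here $c\ge2$ is an integer, and $c=2$ covers all reversible environments. If $c\ell<1$, a simple deterministic algorithm needs only $O(d)$ expansions. If $c\ell\ge1$, every deterministic algorithm needs $2^{\ell d-1}$ expansions in the worst case, which matches the exponent of Levin tree search. For randomized algorithms, the optimal worst-case exponent, over all values of the additive constant, is $\ell H(1/(c\ell))$ for $1\le c\ell\le2$ and $\ell$ for $c\ell\ge2$, where $H$ is the binary entropy.

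## 1 Introduction

Orseau et al. (2018) showed that the quality of a policy translates into a bound on search time. Their LevinTS, which builds on Levin (1973), finds a solution of length $d$ and probability $\pi$ in about $d/\pi$ expansions. Their LubyTS replaces $\pi$ with the total probability of the solutions, at the price of a logarithmic factor. Probabilities multiply along a path, however. Even a policy that gives 99% to the right action in every state has $1/\pi\approx1.01^d$.

Later algorithms can do much better with the help of a second guide, such as a heuristic (Orseau and Lelis, 2021) or a rerooter (Orseau et al., 2024, 2026; Tuero et al., 2026). Their bounds depend on the quality of that guide. If every mistake is final, exponential time cannot in general be avoided with the policy alone. But in permutation puzzles, navigation and many other domains, a mistake only costs a few steps.

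This paper determines what a policy alone can guarantee in such domains. Suppose that on every loop-free path, up to an additive constant, the log-loss is at most $\ell$ bits per state and the mistakes cost at most $c$ steps each on average. There are three regimes.

- For $c\ell<1$, errors need not compound. An algorithm that we call StageTS finds a solution in $O(d)$ expansions, whatever the numbers of states and actions. LevinTS and LubyTS can take exponential time for every $\ell>0$.
- For $1\le c\ell<2$, no deterministic algorithm improves on the exponent $\ell$ of LevinTS. A randomized version of StageTS attains the smaller exponent $\ell H(1/(c\ell))$, and this is optimal when the additive constant is arbitrary.
- For $c\ell\ge2$, the exponent of LevinTS is optimal in the same sense even among randomized algorithms.

The first threshold remains sharp, also for randomized algorithms, if we require that each action can be undone in $c-1$ steps. For reversible environments it is **half a bit per state**. Under this stricter requirement we only bracket the randomized exponent above the threshold.

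Several ingredients have precedents. Bounds that multiply an error rate by the cost of a mistake are standard in imitation learning (Ross et al., 2011). There the rate is measured on the learner's trajectories, including repeated visits. Here the difficulty is that a fixed policy can return to the same error again and again. Search with permanently wrong advice has been studied for a bounded number of faults (Hanusse et al., 2004) and for independent faults on trees (Boczkowski et al., 2016). Our errors are adversarial and have positive density, as in the linearly bounded lies of Aslam and Dhagat (1991). Searching in stages appears in Karp and Pearl (1983). Our counting argument is in the style of Berlekamp's (1964) volume bound, and restarting a walk that drifts away from its target is the idea behind Schöning's (1999) algorithm.

## 2 Notation and background

Logarithms are in base 2. An environment has an initial state $s_0$, finitely many actions in each state, a deterministic transition function $T$, and a set of goal states. The policy $\pi(a|s)$ is Markovian.

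*Expanding* a state tests whether it is a goal and reveals its successors and their probabilities. An algorithm may expand $s_0$ or any revealed state. We write $N$ for the number of expansions, counting repetitions, up to the first goal.

Let $h(s)$ be the distance from $s$ to the goal set, which we assume finite, and let $d:=h(s_0)\ge1$. The searcher does not know $h$. The *regret* of an action $a$ in a non-goal state $s$ is $h(T(s,a))+1-h(s)\ge0$. An action of regret zero is *optimal*, and any other is a *mistake*. Let $p(s)$ be the largest probability of an optimal action in $s$. The *loss* of $s$ is $\log(1/p(s))$.

A *path* $\gamma$ is a sequence of $|\gamma|$ actions from some state, none of them taken in a goal. It is *loop-free* if it visits no state twice. We write $\pi(\gamma)$ for the product of its action probabilities and $k(\gamma)$ for its number of mistakes. Its *progress* $D(\gamma)$ is the decrease of $h$ from its start to its end, which equals $|\gamma|$ minus its total regret. Finally, $\mathrm{loss}(\gamma)$ is the total loss of the states in which it acts. Thus $\pi(\gamma)$ scores the actions taken, while $\mathrm{loss}(\gamma)$ scores the actions that should have been taken.

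Let $c\ge2$ be an integer and $\ell,K\ge0$. An environment and a policy form a **$(c,\ell,K)$-instance** if every loop-free path $\gamma$ satisfies

$$D(\gamma)\ \ge\ |\gamma|-c\,k(\gamma)-K, \tag{R}$$

$$\mathrm{loss}(\gamma)\ \le\ \ell|\gamma|+K. \tag{L}$$

An environment is *undoable* if each action can be reversed by at most $c-1$ actions. Every regret is then at most $c$, so (R) holds. The case $c=2$ is that of *reversible* environments. On a $(c,\ell,K)$-instance, the guarantee of LevinTS is $O(d\,2^{\ell d+K})$.

**Hard instances.** A *height function* is an integer function $\varphi$ on states such that $\varphi(s_0)=d$, no action lowers $\varphi$ by more than one, and every state has an action that lowers it by one. With the goal set $\{\varphi\le0\}$ we then have $h=\max(\varphi,0)$.

Most of our examples are *tree instances*. Take a tree rooted at $s_0$ and label each edge *down* or *up*, so that every vertex has a down edge to a child or is entered by an up edge. An edge from $v$ to its child $v'$ gives:

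- a forward action from $v$ to $v'$, which changes $\varphi$ by $-1$ if the edge is down and by $c-1$ if it is up;
- a return route of $c-1$ actions from $v'$ to $v$, through $c-2$ auxiliary states that have one action each and heights $\varphi(v)+c-2,\dots,\varphi(v)+1$.

The transition graph does not depend on the labels.

**Lemma 1.** *A tree instance is undoable and $\varphi$ is a height function. If any $m$ consecutive non-goal vertices of a branch have total loss at most $\ell m+K/2$, it is a $(c,\ell,K)$-instance.*

*Proof.* Each action lies on a cycle of length $c$ and changes $\varphi$ by $-1$ or $c-1$. The first action of a return route lowers $\varphi$ exactly when the edge is up, and its other actions always do. This proves the first claim.

A loop-free path cannot complete a return route after a forward action. Hence the vertices in which it acts form at most two segments of branches. Auxiliary states have loss zero, and (L) follows. ∎

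## 3 Staged tree search: policy-guided enumeration in linear time

A small loss and cheap mistakes do not suffice for the two existing algorithms.

**Theorem 2.** *For every $\ell>0$ there is a constant $K$ and a family of reversible $(2,\ell,K)$-instances on which LevinTS, and LubyTS in expectation, make $2^{\Omega(d)}$ expansions.*

*Proof.* Take $\varepsilon\in(0,1/2]$, an integer $n\ge1$ and $\delta:=\varepsilon/(3n+6)$. We build a tree instance whose root is a *fork*. A fork has an up edge of probability $\varepsilon$ to another fork, and a down edge of probability $1-\varepsilon$ to a *barrier*. A barrier returns to its fork with probability $1-\delta$. With probability $\delta$ it enters a chain of $n$ down edges, which the policy follows with certainty to a new fork. All other return actions have probability zero.

Lemma 1 applies with $K=2\log(1/\delta)$ and rate $\log\frac1{1-\varepsilon}+\frac1n\log\frac1\delta$. This rate is at most $\ell$ if $\varepsilon$ is small and $n$ is then large.

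Run the policy from a fork. The next new fork is $n+1$ lower with probability at most $\delta/\varepsilon$, and otherwise it is one higher. For $w:=1+1/(n+1)$ we have $(\delta/\varepsilon)w^{n+1}+1/w\le1$, so $w^{-\varphi}$ is a supermartingale along successive forks. Reaching a goal requires visiting a fork of height at most $n+1$. By the maximal inequality, this has probability at most $w^{n+1-d}$, which proves the claim for LubyTS.

It also shows that every solution has LevinTS cost $2^{\Omega(d)}$. There are at least $2^{\lfloor j/(n+1)\rfloor}$ vertices at depth $j$, each of cost at most $j\delta^{-j}$. When $j$ is a small enough multiple of $d$, LevinTS expands all of them before any goal. ∎

The policy fails here because it keeps revisiting the barriers. StageTS prevents this. In each *stage* it lists the likely loop-free paths of length $L$, moves to the end of one of them, and starts afresh from there.

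**Algorithm 1: Staged tree search.**

```
def StageTS(L, λ)
  s := s_0
  repeat
    enumerate depth-first the loop-free paths γ from s with
      |γ| ≤ L and π(γ) ≥ 2^(-λ), expanding the end of each
    if a goal is expanded
      return true
    Γ := the enumerated paths with |γ| = L
    if Γ is empty
      return false
    s := the end of a path chosen from Γ
```

We will use two facts throughout.

**(F1)** A stage makes at most $(L+1)2^\lambda$ expansions, since at most $2^\lambda$ paths of each length have probability at least $2^{-\lambda}$.

**(F2)** If $\lambda\ge\ell L+K$, a stage finds a goal whenever $h(s)\le L$, and in any unsuccessful stage $\Gamma$ contains a path of progress $L$. Indeed, the path that always takes the most probable optimal action is loop-free and has probability $2^{-\mathrm{loss}}$. By (L), its first $\min(L,h(s))$ steps are enumerated.

**Theorem 3.** *On a $(c,\ell,K)$-instance, suppose that $\lambda\ge\ell L+K$ and $g:=\lceil L-c\lambda-K\rceil\ge1$. However its paths are chosen, $\mathrm{StageTS}(L,\lambda)$ finds a solution of length at most $L\lceil d/g\rceil$ with*

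$$N\le(L+1)\,2^\lambda\,\lceil d/g\rceil .$$

*In particular, if $c\ell<1$, then $L=\lfloor(c+1)K/(1-c\ell)\rfloor+1$ and $\lambda=\ell L+K$ give*

$$N\le 2(L+1)\,2^{(1+\ell)K/(1-c\ell)}\;d .$$

*Proof.* If $a$ is a mistake in $s$, then $\pi(a|s)+p(s)\le1$, and so $\pi(a|s)\,p(s)\le1/4$. Multiplying along a path $\gamma\in\Gamma$ and using (L),

$$2^{-2\lambda}\le\pi(\gamma)\,2^{-\mathrm{loss}(\gamma)}\le4^{-k(\gamma)} .$$

Hence $k(\gamma)\le\lambda$. By (R), and because progress is an integer, $D(\gamma)\ge g$. Since $g\le L$, (F2) shows that one of the first $\lceil d/g\rceil$ stages succeeds, and (F1) gives the bound. For the stated parameters, $L-c\lambda-K=(1-c\ell)L-(c+1)K>0$ and $\lambda\le(1+\ell)K/(1-c\ell)+1$. ∎

The exponent of LevinTS is the total loss of the solution. The exponent in Theorem 3 does not depend on $d$.

The parameters need not be known. Sharing time among all integer pairs $L,\lambda\ge1$, with weights $1/(L(L+1)\lambda(\lambda+1))$, gives one deterministic algorithm that takes $O(d)$ expansions whenever $c\ell<1$. The constant depends only on $c,\ell,K$.

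At $c\ell=1$, deterministic algorithms lose the whole gain at once.

**Theorem 4.** *Let $c\ell\ge1$. For every $d$ and every deterministic algorithm, there is an undoable $(c,\ell,2)$-instance with $h(s_0)=d$ on which $N\ge2^{\ell d-1}$.*

*Proof.* Let $b_i:=\lfloor(i+1)\ell\rfloor-\lfloor i\ell\rfloor$. Take the tree in which a vertex of depth $i$ has $2^{b_i}$ equally probable children, and give probability zero to its return action. Fix an integer $Q<2^{\ell d-1}$. Run the algorithm for up to $Q$ expansions with no goals, and let $X$ be the set of vertices that it expands.

At each vertex, label down the edge to a child whose subtree contains the fewest elements of $X$, and label the other edges up. The loss at depth $i$ is $b_i$, so Lemma 1 gives a $(c,\ell,2)$-instance.

Let $v\in X$ have depth $t$, with $k$ up edges on its branch. Then $d-\varphi(v)=t-ck$. A down edge at depth $i$ divides the number of elements of $X$ in the current subtree by at least $2^{b_i}$. Since $b_i\le\lceil\ell\rceil\le c\ell$,

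$$\log Q\ \ge\ \lfloor\ell t\rfloor-c\ell k\ \ge\ \ell(d-\varphi(v))-1 .$$

Therefore $\varphi(v)>0$. An auxiliary state is higher than the vertex it returns to, and that vertex must be expanded before it. So no expanded state is a goal, and the algorithm makes the same unsuccessful run on this instance. ∎

## 4 Randomized staged search: sampling among the likely paths

Above the threshold, $\Gamma$ may contain paths that make no progress. The next lemma limits their number. For $u\in[0,1]$ let $\bar H(u):=H(\max\{u,1/2\})$. For $c\ell\ge1$ define

$$E(c,\ell):=\ell\,\bar H\!\left(\frac1{c\ell}\right).$$

**Lemma 5.** *Let $\lambda>0$ and $0\le\kappa\le\lambda$. At most $2^{\lambda\bar H(\kappa/\lambda)}$ paths of a given length from a given state satisfy*

$$\pi(\gamma)\ge2^{-\lambda},\qquad \mathrm{loss}(\gamma)\le\lambda,\qquad k(\gamma)\ge\kappa .$$

This is also the usual bound on the number of words of $\lambda$ bits with at least $\kappa$ ones. In this sense no policy is worse than one that spends all its loss on fair coin flips.

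*Proof.* Fix $\sigma\ge1$. Let $z:=2^\sigma-1\ge1$ and $\psi(v):=\ln\big((1+e^v)^\sigma-1\big)$. With $p=1/(1+e^v)$,

$$\psi'(v)=\sigma\,\frac{1-p}{1-p^\sigma}.$$

The ratio $(1-p^\sigma)/(1-p)$ is a chord slope of the convex function $p^\sigma$. It is nondecreasing in $p$ and lies in $[1,\sigma]$. Hence $\psi$ is convex and $\beta:=\psi'(0)\in[1,\sigma]$. The tangent at $0$ gives $(1+x)^\sigma\ge1+zx^\beta$ for all $x\ge0$. Taking $x=(1-p)/p$ and multiplying by $p^\sigma$, we obtain

$$p^{\sigma-\beta}\big(p^\beta+z(1-p)^\beta\big)\le1\qquad\text{for all }p\in(0,1]. \tag{1}$$

States with $p(s)=0$ play no role, since the paths being counted do not act in them. In any other state, give action $a$ the weight $p(s)^{\sigma-\beta}\pi(a|s)^\beta$, multiplied by $z$ if $a$ is a mistake. Since $\beta\ge1$ and $z\ge1$, (1) shows that these weights sum to at most one. So the product weights of the paths of a given length also sum to at most one.

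Each path being counted has weight at least $2^{-(\sigma-\beta)\lambda}\,2^{-\beta\lambda}z^\kappa$. Their number is thus at most

$$2^{\sigma\lambda}(2^\sigma-1)^{-\kappa}.$$

Let $u:=\kappa/\lambda$. To conclude, take $\sigma=1$ if $u\le1/2$, take $2^\sigma=1/(1-u)$ if $1/2<u<1$, and let $\sigma\to\infty$ if $u=1$. ∎

The lemma suggests choosing uniformly from $\Gamma$. If the list is short, the choice has a fair chance of being an optimal path. If it is long, most of its members make progress.

**RandStageTS.** A *run* draws $L$ and $\lambda$ independently, each equal to $j\ge1$ with probability $1/(j(j+1))$. It then executes $\mathrm{StageTS}(L,\lambda)$ with uniform choices. Runs are restarted on a universal schedule (Luby et al., 1993). We use Theorem 5 of Orseau et al. (2018): if a run succeeds within $t$ steps with probability at least $q$, their schedule takes expected time at most $t+\frac tq\big(\log\frac tq+6.1\big)$. The algorithm has no parameters.

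**Theorem 6.** *Let $c\ell\ge1$ and $\eta>0$. There is a constant $C=C(c,\ell,K,\eta)$ such that on every $(c,\ell,K)$-instance, RandStageTS satisfies*

$$\mathbb E[N]\le C\,2^{(E(c,\ell)+\eta)d}.$$

*Proof.* Let $\alpha:=E(c,\ell)+\eta/2$ and $g:=2/\alpha$. For large $L$, set

$$\lambda:=\lceil\ell L+K\rceil,\qquad \kappa:=(L-K-g)/c\in[0,\lambda],\qquad M:=2^{\lambda\bar H(\kappa/\lambda)} .$$

As $L\to\infty$ we have $(\log M)/L\to E(c,\ell)$. Fix $L$ such that $4M\le2^{\alpha L}$. A run draws this pair $(L,\lambda)$ with constant probability, and we condition on this event.

Consider an unsuccessful stage. By (R), a path of $\Gamma$ with progress less than $g$ makes more than $\kappa$ mistakes. By (L) and Lemma 5 there are at most $M$ such paths. If $|\Gamma|\ge2M$, the chosen path $\gamma$ has progress at least $g$ with probability at least $1/2$. Otherwise, by (F2), it has progress $L$ with probability at least $1/(2M)$. In both cases

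$$\mathbb E\big[2^{\alpha D(\gamma)}\big]\ge2. \tag{2}$$

Number the stages from zero. Let $X_i$ be the value of $h$ at the start of stage $i$, and let $\tau$ be the first successful stage. Whether a stage succeeds is determined by its starting state. We may thus assume $\tau>0$, the other case being immediate. Put

$$I:=\lceil\alpha d\rceil+1,\qquad q:=\Pr(\tau\le I),\qquad a_i:=\mathbb E\big[2^{-\alpha X_i}\mathbf 1_{\tau>i}\big]\le1 .$$

For $i<I$, (2) gives

$$2a_i\le\mathbb E\big[2^{-\alpha X_{i+1}}\mathbf 1_{\tau>i}\big]\le a_{i+1}+q .$$

Therefore $1\ge a_I-q\ge2^I(a_0-q)$. Since $a_0=2^{-\alpha d}$, it follows that $q\ge2^{-\alpha d-1}$.

By (F1), a run succeeds within $O(d)$ expansions with probability $\Omega(2^{-\alpha d})$. The restart bound gives $\mathbb E[N]=O(d^22^{\alpha d})$, which proves the theorem. ∎

This exponent cannot be improved.

**Theorem 7.** *Let $c\ell>1$ and $\eta>0$. There are constants $K$ and $C>0$ such that, for every $d$ and every randomized algorithm, some $(c,\ell,K)$-instance with $h(s_0)=d$ has*

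$$\mathbb E[N]\ge C\,2^{(E(c,\ell)-\eta)d}.$$

The proof is in Appendix A. All the lower bounds against arbitrary algorithms in this paper use a number of actions that does not grow with $d$. They hold even if the algorithm is given the transition graph and the policy, and only the goal set is hidden.

## 5 Strengths and weaknesses of enumeration and sampling

The table shows the optimal worst-case search time. In the last two rows it is accurate up to a factor $2^{\eta d}$ for any $\eta>0$, with the slack $K$ allowed to be any constant.

| Regime | Deterministic | Randomized |
|---|---|---|
| $c\ell<1$ | $\Theta(d)$ | $\Theta(d)$ |
| $1\le c\ell<2$ | $2^{\ell d}$ | $2^{\ell H(1/(c\ell))\,d}$ |
| $c\ell\ge2$ | $2^{\ell d}$ | $2^{\ell d}$ |

For example, take $c=2$. At $\ell=0.49$ the search is linear. At $\ell=0.5$, deterministic search needs about $2^{d/2}$ expansions, while randomized search is subexponential. At $\ell=0.55$ the two exponents are $0.55$ and about $0.24$.

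StageTS needs no table of visited states. Apart from the solution under construction, it stores a depth-first stack of depth $L$ and one candidate path, which can be chosen by reservoir sampling. Interleaving it with LevinTS retains the $d/\pi$ guarantee, up to a factor of two, on all instances.

There are three limitations. First, the constant in Theorem 3 is exponential in $K/(1-c\ell)$. Second, dead ends such as those of Sokoban are excluded. Third, the instances of Theorem 7 use the averaging in (R), as a few of their actions have regret larger than $c$. For undoable environments with $c\ell>1$, Theorem 6 and Theorem 8 below only place the randomized exponent between $\frac1c\log(2^{c\ell}-1)>0$ and $E(c,\ell)$.

## 6 Weaker assumptions on the policy

**Larger loss away from optimal paths.** A policy trained on solutions may be less accurate on paths that contain mistakes. For $\ell\le\ell'$, a *$(c,\ell,\ell',K)$-instance* satisfies (R), satisfies (L) with rate $\ell$ on all mistake-free paths, and satisfies (L) with rate $\ell'$ on all loop-free paths.

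**Theorem 8.**

*(i) If $2^{-c\ell}+2^{-c\ell'}>1$, then StageTS with suitable parameters makes $O(d)$ expansions on every $(c,\ell,\ell',K)$-instance. The constant depends only on $c,\ell,\ell',K$.*

*(ii) If $2^{-c\ell}+2^{-c\ell'}<1$, then $\alpha^*:=\ell+\frac1c\log(1-2^{-c\ell'})$ is positive. For each $\eta>0$ there are $K$ and $C>0$ such that, for every $d$, every randomized algorithm has $\mathbb E[N]\ge C\,2^{(\alpha^*-\eta)d}$ on some undoable $(c,\ell,\ell',K)$-instance with $h(s_0)=d$.*

*Proof of (i).* Let $\lambda:=\ell L+K$ and $\lambda':=\ell'L+K$. Facts (F1) and (F2) still hold. Suppose that $\gamma\in\Gamma$ makes $k\ge1$ mistakes. At each of them $\pi(a|s)+p(s)\le1$, so the AM–GM inequality gives

$$2^{-\lambda/k}+2^{-\lambda'/k}\le1 .$$

The left side is nondecreasing in $k$. At $k=(L-K)/c$ it tends to $2^{-c\ell}+2^{-c\ell'}>1$ as $L\to\infty$. For large $L$, every path of $\Gamma$ therefore has $c\,k(\gamma)<L-K$, and (R) gives $D(\gamma)\ge1$. Hence $d$ stages suffice. ∎

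Part (ii) is proved in Appendix A. Any finite $\ell'$ can be offset by a small enough $\ell>0$. On the other hand, $\alpha^*\to\ell$ as $\ell'\to\infty$. Some assumption away from optimal paths is thus necessary to improve on the exponent of LevinTS.

**Several optimal actions.** Our loss penalizes a policy for splitting its probability among optimal actions. In the spirit of LubyTS, one can replace $p(s)$ with their total probability $p^+(s)$. We then implement a stage by rejection: sample $L$ actions from the policy, stop if a goal is met, and try again unless the path is loop-free.

**Theorem 9.** *Suppose that (R) holds, and that (L) holds for the loss $\log(1/p^+)$ with*

$$\ell<\log\big(1+(c-1)^{c-1}/c^c\big).$$

*For a large enough constant $L$, the rejection version of StageTS has $\mathbb E[N]=O(d)$. The constants depend only on $c,\ell,K$.*

For $c=2$ the condition is $\ell<\log(5/4)\approx0.32$. We do not claim that it is sharp.

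*Proof.* Let $\lambda:=\ell L+K$, $r:=2^{-\lambda/L}$, $w:=c/(c-1)$ and $z:=w^c$. The probability that an attempt makes no mistake is the mean of $2^{-\mathrm{loss}}$ under the policy renormalized to optimal actions. It is at least $2^{-\lambda}=r^L$. So a stage costs at most $(L+1)2^\lambda$ expansions in expectation.

Give action $a$ the weight $\pi(a|s)/(z-(z-1)p^+(s))$, multiplied by $z$ if it is a mistake. These weights sum to one in each state. The function $x\mapsto\log(z-(z-1)2^{-x})$ is concave and increasing on $x\ge0$. By Jensen's inequality and (L), summing over the loop-free paths of length $L$ gives

$$\sum_\gamma\pi(\gamma)z^{k(\gamma)}\le(z-(z-1)r)^L .$$

Consider the potential $w^{h(s)}$, set to zero once a goal is found. By (R), $w^{-D(\gamma)}\le w^{K-L}z^{k(\gamma)}$. A stage thus multiplies the expected potential by at most

$$w^K\left(\frac{1+z(1/r-1)}{w}\right)^{L}.$$

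As $L\to\infty$, $1/r-1$ tends to $2^\ell-1$, which is less than $(w-1)/z$ by assumption. The factor is therefore at most $1/2$ for large $L$. The first $i$ stages then all fail with probability at most $w^d2^{-i}$, so the expected number of stages is $O(d)$. ∎

## 7 Conclusions and future works

Under (R) and (L), the product of the loss per state and the cost per mistake decides what policy-guided search can achieve. Below 1, linear time is possible. From 1 up to 2, only randomized algorithms can improve on the worst-case exponent of LevinTS. From 2 onward, none can.

The exact randomized exponent for undoable environments remains open, as does the exact threshold for the loss based on $p^+$. Our results are theoretical, and we have not evaluated StageTS with learned policies. Theorem 8 suggests training a policy on the likely loop-free paths that the search generates, in addition to the solutions that it finds.

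## Appendix A. Lower bounds for randomized algorithms

Both constructions repeat a finite *block* with one entrance and several exits. The first entrance is $s_0$, at height $d$, and each exit is the entrance of a fresh copy. The graph and the policy are fixed. The heights in each copy, relative to its entrance, are drawn independently from one finitely supported distribution. For an exit $x$, let $D(x)$ be the height of the entrance minus the height of $x$.

**Lemma 10.** *Let $\alpha>0$, and suppose that $\mathbb E[2^{\alpha D(x)}]\le1$ for every exit $x$. Then every randomized algorithm has $\mathbb E[N]\ge C\,2^{\alpha d}$ for some outcome of the heights, where $C>0$ depends only on $\alpha$ and the block.*

*Proof.* Let $D_0$ bound how far a state of a copy can lie below its entrance. A fixed state can be a goal only if the drops $D(x)$ in the copies leading to it sum to at least $d-D_0$. By independence and Markov's inequality, this has probability at most $2^{-\alpha(d-D_0)}$.

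Fix the random bits of the algorithm. Until it finds a goal, it expands a fixed sequence of states. Hence $\Pr(N\le Q)\le Q\,2^{-\alpha(d-D_0)}$. Taking $Q=\lfloor2^{\alpha(d-D_0)-1}\rfloor$ gives $\mathbb E[N]\ge2^{\alpha(d-D_0)-2}$ on average over the heights. Averaging over the random bits completes the proof. ∎

### Proof of Theorem 7

The construction makes Lemma 5 tight. The policy flips fair coins, and the outcomes that would make progress on a wrong branch close a loop.

By continuity, choose $\ell_0\in(1/c,\ell)$ and $\alpha>0$ with $E(c,\ell)-\eta<\alpha<E(c,\ell_0)$. For a large integer $k$, put

$$L:=c(k+1)-1,\qquad n:=\min\{\lfloor\ell_0L\rfloor,2k\},\qquad b:=\lfloor\ell_0L\rfloor-n .$$

Then $k\le n\le2k$ and $n+1\le L$.

**Cells.** The root of a *cell* has a *back* action of probability $1/2$ and $2^b$ *forward* actions of probability $2^{-b-1}$ each. States at depths $1,\dots,n$ have an *up* and a *down* action, each of probability $1/2$. Deeper states have only a down action.

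The root has *level* 0. Forward and up actions add $c-1$ to the level, and down actions subtract one. Each of these actions leads to a new state, except that a down action from level 1 leads to the root of the cell. The cell is therefore finite.

A state of depth $L$ reached with exactly $k$ up actions is a *port*. Its level is $c(k+1)-L=1$. As an exception to the rule above, a port has no down action. It serves as the root of whatever is attached to it, and its back action leads to the root of the cell of which it is a port.

Let $M$ be the number of ports. Take any forward action, followed by a word of $k$ ups and $n-k$ downs in which no prefix has more downs than ups. The level stays positive, and the forced down actions then lead to a port. By the ballot theorem,

$$M\ \ge\ 2^b\,\frac{2k-n+1}{k+1}\binom nk .$$

Stirling's formula gives $\liminf_{k\to\infty}(\log M)/L\ge E(c,\ell_0)$. Fix $k$ so large that

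$$2^{\alpha L}<M\qquad\text{and}\qquad b+n+1<\ell L. \tag{3}$$

**Blocks.** A block has $J$ layers of cells. The first layer is a single cell, whose root is the entrance and has a self-loop as its back action. Each port of the first $J-1$ layers is the root of a cell of the next layer.

Each port $r_0$ of the last layer starts a *ramp* $r_0,\dots,r_m$, where $m:=L+2$. For $i<m$, the state $r_i$ has an action to $r_{i+1}$ and a back action, each of probability $1/2$. For $i\ge1$ the back action leads to $r_0$. The state $r_m$ is an exit.

The block is a tree, together with actions that lead from a state to itself or to an ancestor in the same copy. A *crossing* is the tree path from the entrance to an exit. It has length $JL+m$.

**Heights.** Choose one of the $M^J$ crossings uniformly and call it *true*. Along it, $\varphi$ falls by one at each step. Any other non-root state of a cell, including a port, has the height of the cell's root plus its level. Any other ramp state $r_i$ with $i\ge1$ has height $\varphi(r_0)+1$.

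In a state of the true crossing, the true action lowers $\varphi$ by one and no other action lowers it. In any other state, the down or back action lowers $\varphi$ by one and no other action lowers it. So $\varphi$ is a height function, and every loss is finite.

**The two assumptions.** A loop-free path that goes from an entrance to an exit must be a crossing, and no action returns to an earlier copy. Every loop-free path thus consists of crossings and at most two further pieces, each inside one copy. These pieces have bounded length, loss and regret, which we absorb into $K$. It remains to check (L) and (R) on crossings, without slack.

A crossing has loss at most $J(b+n+1)+m$. By (3), this is at most $\ell(JL+m)$ for large $J$.

The true crossing has no regret. Any other crossing follows the true one through exactly $j<J$ whole cells. It then gains one unit of height in each remaining cell and one on the ramp. Its total regret is therefore

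$$(JL+m)-jL+(J-j)+1=(J-j)(L+1)+m+1 .$$

It makes $k+1$ mistakes in each of its last $J-j-1$ cells, and $m$ mistakes on the ramp. So $c$ times its number of mistakes is at least

$$(J-j-1)(L+1)+2m=(J-j)(L+1)+m+1 .$$

This proves (R).

**Hiding the goals.** Fix an exit $x$. For $0\le j\le J$, its crossing shares exactly $j$ whole cells with the true one with probability at most $M^{-j}$. In that case $D(x)\le jL-(J-j)+m$. Let $\rho:=\max\{2^{\alpha L}/M,\,2^{-\alpha}\}$, which is less than one by (3). Then

$$\mathbb E\big[2^{\alpha D(x)}\big]\le2^{\alpha m}\sum_{j=0}^J\Big(\frac{2^{\alpha L}}M\Big)^j2^{-\alpha(J-j)}\le2^{\alpha m}(J+1)\rho^J .$$

This is at most one for large $J$, and Lemma 10 finishes the proof. ∎

### Proof of Theorem 8(ii)

The inequality $\alpha^*>0$ is a rearrangement of the hypothesis. Choose $0<\Lambda\le\Lambda'$ with $\Lambda<c\ell$ and $\Lambda'<c\ell'$, such that

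$$\theta:=\Lambda+\log(1-2^{-\Lambda'})>0\qquad\text{and}\qquad\alpha:=\theta/c>\alpha^*-\eta .$$

For a large integer $m$, put

$$b_i:=\lfloor(i+1)\theta\rfloor-\lfloor i\theta\rfloor,\qquad u:=\lceil\log(2m+2)/\alpha\rceil,\qquad n:=(c-1)m-u\ge1 .$$

We build a tree instance. In a block, a vertex of depth $i<m$ gives probability $2^{-\Lambda'}$ to its return action, which at $s_0$ is a self-loop. The remaining probability is shared equally by $2^{b_i}$ children, so each receives $2^{\theta-\Lambda-b_i}$. From each vertex of depth $m$, a chain of $n$ edges of probability one leads to an exit.

Choose a true exit uniformly. Label down the edges leading to it and all chain edges, and label the other edges up. Every vertex then has a down edge to a child or is entered by an up edge.

A true vertex of depth $i<m$ has loss $\Lambda+b_i-\theta$, and the first $j$ of these losses sum to at most $j\Lambda$. Any other vertex of depth less than $m$ has loss $\Lambda'$. Chain vertices have loss zero. Hence the true branch of a block has loss at most $m\Lambda$, and every branch has loss at most $m\Lambda'$.

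A branch of a block has length $cm-u$, and $u=O(\log m)$. For large $m$, the two loss rates are thus at most $\ell$ and $\ell'$. Lemma 1 gives (R), and (L) with rate $\ell'$, for some constant $K$. A mistake-free path stays in one copy until it meets an entrance, and from then on it follows only true branches. So it satisfies (L) with rate $\ell$, after enlarging $K$ if necessary.

Finally, fix an exit $x$. For $0\le j\le m$, exactly $j$ of the first $m$ edges leading to $x$ are true with probability at most $2^{-\lfloor j\theta\rfloor}\le2^{1-j\theta}$. In that case $D(x)=j-(c-1)(m-j)+n=cj-u$. Therefore

$$\mathbb E\big[2^{\alpha D(x)}\big]\le\sum_{j=0}^m2^{1-j\theta}\,2^{j\theta-\alpha u}=2(m+1)\,2^{-\alpha u}\le1 ,$$

and Lemma 10 applies. ∎
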